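# How Many Auxiliary Levels Guarantee Identification under Self-Censoring? A Square-Root Law for Two Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luo and Geng showed that a baseline or a follow-up measurement restores identifiability for two binary self-censored outcomes when one missingness indicator affects the other, provided that two complete-case tables have full rank. We determine how far conditions of this form extend when the three variables form a Markov chain and positivity holds. Let the outcomes have $k$ categories and a nonsingular complete-case table. A follow-up then needs $k$ levels. In contrast, for almost every law of the outcomes and their indicators, every full-rank baseline with $\lceil\sqrt k\,\rceil$ levels identifies the full law. For no law can this guarantee be given with fewer than $\sqrt k-\frac12\log_2k-3$ levels, and $\lceil\sqrt k\,\rceil$ is optimal for infinitely many $k$. The obstruction does not persist for continuous outcomes: for a Baire-generic smooth transition density on the unit interval, every binary baseline associated with the first outcome identifies the full law.

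*Key words and phrases:* Auxiliary variable, Identifiability, Missing not at random, Self-censoring, Topological lower bound

## 1. Introduction

In their discussion of Nabi et al. (2022), Luo and Geng (2025) drew attention to an instructive missing data directed acyclic graph (m-DAG). Two binary outcomes each affect their own missingness, and the first missingness indicator affects the second. The full law is not identifiable in this graph. Their Theorems 1 and 2 show that it becomes identifiable once a third binary measurement, itself self-censored, is added at baseline or at follow-up. The only conditions are that adjacent variables are associated among complete cases. The authors suggest more general outcomes as future work.

Identification results for richer outcomes usually rest on completeness, which requires a shadow variable with at least as many levels as the outcome (D'Haultfœuille, 2010). Li et al. (2023) use completeness in a self-censoring model that excludes the directed effect studied here. Wang, Liu and Luo (2026) allow this effect, with a binary first outcome and a fully observed covariate. Their covariate may have more outgoing arrows than our baseline, but it needs at least as many levels as the second outcome. Ma et al. (2003) treat binary outcomes, and the rank conditions of Tikka and Karvanen (2024) concern graphs without self-censoring.

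In this paper, we ask how many levels the auxiliary measurement must have for pairwise rank conditions to guarantee identification with $k$-category outcomes. We assume positivity and a Markov chain for the three variables. We first show that a follow-up needs $k$ levels. We then show that the threshold for a baseline is asymptotically $\sqrt k$ for almost every law, with a lower bound that holds for every law. This is a guarantee over all full-rank baselines, and a particular baseline can succeed with fewer levels. Finally, we study binary baselines for small $k$ and for continuous outcomes. All proofs are in the Supplementary Material following the references.

## 2. Identification in Self-Censoring m-DAGs with Coarse Auxiliary Variables

Suppose that income is recorded in many brackets at two waves of a survey, and that a third wave records only a coarse indicator of financial status. Each answer may be withheld because of its value, and refusal at the first income wave may affect response at the second.

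Let $X=L_1^{(1)}$ and $Y=L_2^{(1)}$ denote the potential outcomes, with missingness indicators $R_1$ and $R_2$. A variable is observed exactly when its indicator equals 1. Until Section 2.4, both outcomes take values in $\{1,\dots,k\}$, with $k\ge2$. The law $P$ of $(X,Y,R_1,R_2)$ has the form
$$
p(x,y,r_1,r_2)=t_{r_1}(x)\,K(x,y)\,\pi_{r_1}(y)^{r_2}\{1-\pi_{r_1}(y)\}^{1-r_2},\tag{2.1}
$$
where $t_r(x)=p(X=x,R_1=r)$, $K(x,y)=p(y\mid x)$ and $\pi_r(y)=p(R_2=1\mid y,R_1=r)$.

The auxiliary variable $Z$ has $m\ge2$ levels and is observed with probability $\rho_j$ when $Z=j$. For a *baseline* $Z=L_0^{(1)}$, we have $p(Z=j\mid x,y,r_1,r_2)=a_j(x)$. For a *follow-up* $Z=L_3^{(1)}$, this probability is $a_j(y)$. Figure 1 shows the two models.

```
  Z ---> X ---> Y            X ---> Y ---> Z
  |      |      |            |      |      |
  v      v      v            v      v      v
  R0     R1 --> R2           R1 --> R2     R3

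   (a) baseline               (b) follow-up
```

Figure 1: The two m-DAGs considered in this paper.

All cells of the full law are assumed positive. A full law is *identifiable* if no other law in the same model has the same observed data law.

**Assumption 1.** *The complete-case table $\{p(x,y\mid R_1=R_2=1)\}_{x,y}$ is nonsingular.*

Assumption 1 is equivalent to nonsingularity of $K$. We say that $Z$ has *full rank* if its complete-case table with the adjacent outcome has rank $m$. Equivalently, $a_1,\dots,a_m$ are linearly independent. For binary $Z$, this means only that $Z$ is associated with that outcome. When $k=m=2$, these requirements are conditions (2.2)–(2.4) of Luo and Geng (2025).

### 2.1 Identification with a Follow-up Measurement

We begin with the design in which no saving is possible.

**Proposition 1.** *Under Assumption 1, the full law with a full-rank follow-up is identifiable if and only if $m=k$. If $m<k$, the law of $X$ is not identifiable.*

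The reason is that the unknown function $\pi_0$ absorbs all information about $t_0$ carried by the observed values of $Y$. The follow-up supplies only $m$ linear equations for the $k$ values of $t_0$.

### 2.2 Identification with a Baseline Measurement

A baseline supplies more equations, because it remains informative about $X$ within each level of $Y$. Define
$$
q_0(x)=p(x\mid R_1=0),\qquad q_y(x)=p(x\mid Y=y,R_1=0),\quad y=1,\dots,k,
$$
and write $E_y$ and $\mathrm{Cov}_y$ for moments under $q_y$. Under Assumption 1, the vectors $q_1,\dots,q_k$ are linearly independent. Let $V$ be the $(k-1)$-dimensional space of functions of $x$ modulo constants, and define
$$
B:V\times V\to\mathbb R^{k+1},\qquad B(f,g)=\big(\mathrm{Cov}_0(f,g),\dots,\mathrm{Cov}_k(f,g)\big).
$$
Our main object is the number
$$
m(P)=2+\max_{g\in V\setminus\{0\}}\dim\{f\in V:B(f,g)=0\}.\tag{2.2}
$$
Since $B(g,g)\ne0$ for $g\ne0$, we have $2\le m(P)\le k$.

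**Lemma 1.** *Suppose that Assumption 1 holds.*

*(i) The full law with a full-rank baseline is identifiable if and only if no nonzero $g\in V$ satisfies $B(a_j,g)=0$ for all $j$. If such a $g$ exists, the law of $X$ is not identifiable.*

*(ii) For $2\le m\le k$, every full-rank baseline with $m$ levels gives an identifiable full law if and only if $m\ge m(P)$.*

Thus $m(P)$ is the number of levels at which full rank of the baseline becomes sufficient. In this notation, the baseline theorem of Luo and Geng says that $m(P)=2$ when $k=2$. The usual completeness argument gives $m(P)\le k$. Below, "almost every" refers to Lebesgue measure on the parameters in (2.1).

**Theorem 1.** *Among laws satisfying Assumption 1, the following hold.*

*(i) For every $P$,*
$$
m(P)\ \ge\ \sqrt k-\tfrac12\log_2k-3 .
$$

*(ii) For almost every $P$, $m(P)\le\lceil\sqrt k\,\rceil$.*

*(iii) If $k=s(s+1)$, where $s\ge2$ is a power of two, then $m(P)\ge\lceil\sqrt k\,\rceil$ for every $P$.*

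*(iv) For almost every $K$, $m(P)\le\lceil\sqrt{2k}\,\rceil$ simultaneously for all $t_0,t_1,\pi_0,\pi_1$.*

For example, take 20 income brackets. A follow-up needs 20 levels, whereas for almost every $P$ any full-rank baseline with five levels suffices. For every $P$, some full-rank baseline with four levels fails.

Because (i) and (iii) have no exceptional laws, they cannot be avoided by restricting the true law of the outcomes and their indicators. Strong association between the outcomes does not help, and neither do high response rates. Part (iv) gives a guarantee that is uniform over the missingness mechanism.

The failing baselines are special, and they can be recognized from the observed data law. Put $K(x,0)=1$. The criterion in Lemma 1(i) says that the matrix with entries
$$
K(x,y)\{a_j(x)-E_ya_j\},\tag{2.3}
$$
with rows indexed by $(j,y)$ and columns by $x$, has rank $k-1$. Section S1 shows that this matrix is identified, and that for each $P$ its rank is $k-1$ for almost every binary baseline. Theorem 1 describes when this joint condition can be replaced by the pairwise ones.

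The proofs of (ii)–(iv) adapt dimension counts and odd-degree arguments used in phase retrieval and matrix recovery (Conca et al., 2015; Xu, 2018; Wang and Xu, 2019). The proof of (i) uses the $K$-theory of real projective space. Topological bounds for linear spaces of real matrices go back to Adams, Lax and Phillips (1965); see Falikman et al. (2002) and Causin (2009) for small corank.

### 2.3 Identification with a Binary Baseline

We next ask when the baseline theorem of Luo and Geng holds unchanged, so that any associated binary baseline suffices.

**Theorem 2.** *Among laws satisfying Assumption 1, the equality $m(P)=2$ holds*

*(i) for every $P$ if $k\le3$;*

*(ii) for almost every $P$, but not every $P$, if $k=4$;*

*(iii) on a nonempty open set of laws if $k=5$;*

*(iv) for no $P$ if $k=6$.*

Part (iii) shows that the lower bound $\lceil\sqrt k\,\rceil$ is false for some $k$, even after a null set of laws is removed. Its proof constructs six symmetric bilinear forms on $\mathbb R^4$ with no common zero $(f,g)$ in which both vectors are nonzero. Xu (2018), following Vinzant (2015), found such a system of projections by computer search. Here the six forms must be the marginal and conditional covariances of one probability table, and the example is verified by hand.

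### 2.4 Identification with Continuous Outcomes

Theorem 1(i) might suggest that no fixed number of levels can give a guarantee for continuous outcomes. This is not so.

Let $X$ and $Y$ take values in $[0,1]$. The model is (2.1), where $t_0,t_1$ are positive integrable functions and $K$ is a positive transition density. The functions $\pi_r$ and $a_j$ are measurable, with values in $(0,1)$. Laws that agree almost everywhere are regarded as equal. Let $\mathcal K$ be the set of strictly positive smooth functions on $[0,1]^2$, with the $C^\infty$ topology.

**Theorem 3.** *(i) There is a dense $G_\delta$ set $\mathcal G\subset\mathcal K$ with the following property. If the true transition density is $K(x,y)=\kappa(x,y)/\int\kappa(x,v)\,dv$ with $\kappa\in\mathcal G$, then the full law is identifiable for all $t_0,t_1,\pi_0,\pi_1$ and every binary baseline associated with $X$.*

*(ii) For every $K$, if $\pi_0$ is bounded away from one, then no follow-up with finitely many levels identifies the law of $X$.*

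In (i), competing laws need not be smooth. The proof gives two explicit sufficient conditions on $\kappa$. One is ordinary completeness. The other is completeness of the products $\kappa(x,y)\kappa(x',y)$ for symmetric functions of $(x,x')$. A $k\times k$ table cannot satisfy the second condition, since $k$ products cannot span a space of dimension $k(k+1)/2$. For genericity of ordinary completeness, see Andrews (2017).

## 3. Discussion

The two designs of Luo and Geng (2025) need the same number of levels for binary outcomes, but they separate as the outcomes become richer. In the chain models of Figure 1, a follow-up needs $k$ levels, while the guarantee for a baseline starts at $(1+o(1))\sqrt k$ levels for almost every law. Our bounds leave an additive gap of order $\log k$ for general $k$, and the case $k=5$ shows that some correction to $\lceil\sqrt k\,\rceil$ is necessary. Theorem 3(i) is a genericity statement and does not cover every familiar parametric kernel. We have not studied the precision of estimation under either design.

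## References

Adams, J. F. (1962). Vector fields on spheres. *Annals of Mathematics*, 75(3):603–632.

Adams, J. F., Lax, P. D., and Phillips, R. S. (1965). On matrices whose real linear combinations are nonsingular. *Proceedings of the American Mathematical Society*, 16:318–322.

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *Journal of Econometrics*, 199(2):213–220.

Atiyah, M. F. (1967). *K-Theory*. Benjamin.

Causin, A. (2009). On the dimension of some real, bounded rank, matrix spaces. arXiv:0911.1810.

Conca, A., Edidin, D., Hering, M., and Vinzant, C. (2015). An algebraic characterization of injectivity in phase retrieval. *Applied and Computational Harmonic Analysis*, 38(2):346–356.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154(1):1–15.

Falikman, D., Friedland, S., and Loewy, R. (2002). On spaces of matrices containing a nonzero matrix of bounded rank. *Pacific Journal of Mathematics*, 207(1):157–176.

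Harris, J. (1992). *Algebraic Geometry: A First Course*. Springer.

Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics*, 79(4):3203–3214.

Luo, S. and Geng, Z. (2025). Discussion on "Causal and counterfactual views of missing data models". *Statistica Sinica*, doi:10.5705/ss.202025.0152.

Ma, W.-Q., Geng, Z., and Hu, Y.-H. (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *Journal of Multivariate Analysis*, 87(1):24–45.

Nabi, R., Bhattacharya, R., Shpitser, I., and Robins, J. M. (2022). Causal and counterfactual views of missing data models. arXiv:2210.05558.

Stanley, R. P. (1999). *Enumerative Combinatorics*, Volume 2. Cambridge University Press.

Tikka, S. and Karvanen, J. (2024). Full law identification under missing data with categorical variables. arXiv:2402.05633.

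Vinzant, C. (2015). A small frame and a certificate of its injectivity. In *International Conference on Sampling Theory and Applications*, pages 197–200. IEEE.

Wang, Y., Liu, Y., and Luo, S. (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

Wang, Y. and Xu, Z. (2019). Generalized phase retrieval: measurement number, matrix recovery and beyond. *Applied and Computational Harmonic Analysis*, 47(2):423–446.

Xu, Z. (2018). The minimal measurement number for low-rank matrix recovery. *Applied and Computational Harmonic Analysis*, 44(2):497–508.

## Supplementary Material

Throughout, a prime on a parameter denotes a competing law with the same observed data law.

### S1. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** The stratum $R_1=1$ determines $t_1(x)$, $\rho_ja_j(x)$ and $K(x,y)\pi_1(y)$. A competitor therefore satisfies, for all $x$,
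$$
\sum_j\frac{\rho_j}{\rho_j'}\,a_j(x)=1,\qquad \sum_yK(x,y)\frac{\pi_1(y)}{\pi_1'(y)}=1 .\tag{S1}
$$
Since the $a_j$ are linearly independent and $K$ is nonsingular, all these ratios equal one. Hence the competitor can differ only in $(t_0,\pi_0)$.

Given $\rho$, the observed law in the stratum $R_1=0$ determines, and is determined by, the numbers
$$
\pi_0(y)\sum_xt_0(x)K(x,y)a_j(x)\qquad\text{and}\qquad\sum_xt_0(x)a_j(x).\tag{S2}
$$
Write $t_0'=ht_0$. The two observed laws agree exactly when
$$
\pi_0'(y)E_y(a_jh)=\pi_0(y)E_ya_j\quad(1\le y\le k),\qquad E_0(a_jh)=E_0a_j
$$
for all $j$. Summing over $j$ and substituting back shows that this system is equivalent to
$$
E_0h=1,\qquad \pi_0'(y)=\pi_0(y)/E_yh,\qquad B(a_j,h)=0\ \text{ for all }j.
$$
If no nonzero $g$ as in (i) exists, then $h$ is constant, so $h=1$ and the laws coincide. If such a $g$ exists, then $h=1+\varepsilon(g-E_0g)$ defines a positive competitor for small $\varepsilon\neq0$, with a different law of $X$. This proves (i).

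The functions $a_j$ of a full-rank baseline sum to one, so they span a subspace of $V$ of dimension $m-1$. Every such subspace arises in this way. Given a basis $f_1,\dots,f_{m-1}$, take $a_j=1/m+\varepsilon f_j$ for $j<m$ and $a_m=1-\sum_{j<m}a_j$, with $\varepsilon>0$ small. Part (ii) now follows from (i) and (2.2). $\square$

We also verify the statements about (2.3). The proof identifies $K$ and the $a_j$, and normalizing (S2) over $j$ identifies $E_ya_j$. The kernel of (2.3) consists of the vectors $t_0h$ with $B(a_j,h)=0$ for all $j$, which gives the rank criterion. Now let $f$ be the indicator of $x=1$. Then $\mathrm{Cov}_y(f,g)=q_y(1)\{g(1)-E_yg\}$. Since $q_1,\dots,q_k$ are linearly independent, $B(f,\cdot)$ is injective on $V$. Some maximal minor of $B(f,\cdot)$ is therefore a nonzero polynomial in $f$, so almost every binary baseline satisfies the criterion.

**Proof of Proposition 1.** Suppose that $m<k$. Choose a nonzero function $g$ with
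$$
\sum_{x,y}t_0(x)g(x)K(x,y)a_j(y)=0,\qquad j=1,\dots,m.\tag{S3}
$$
Summing over $j$ gives $E_0g=0$. For small $\varepsilon\ne0$, put
$$
t_0'=t_0(1+\varepsilon g),\qquad \pi_0'(y)=\pi_0(y)/(1+\varepsilon E_yg),\tag{S4}
$$
and keep the other parameters. This preserves $p(Y=y,Z=j,R_1=0,R_2=1)$ and $p(Z=j,R_1=0)$, and hence the observed law. It changes the law of $X$.

Suppose that $m=k$. The observed law determines $\rho_ja_j(y)$, and the argument at (S1) identifies $\rho,a,K,\pi_1,t_1$. The identified numbers $\sum_{x,y}t_0(x)K(x,y)a_j(y)$ then form a nonsingular linear system for $t_0$. Finally, $p(Y=y,R_1=0,R_2=1)$ determines $\pi_0$. $\square$

### S2. Proof of Theorem 1

Let $v_2$ denote the 2-adic valuation, and put
$$
M(n,b,r)=\prod_{i=1}^n\prod_{j=1}^b\frac{r+i+j-1}{i+j-1}
=\prod_{i=1}^n\frac{\binom{r+b+i-1}{b}}{\binom{b+i-1}{b}}.\tag{S5}
$$
We use the following standard facts.

**(F1)** The complex $K$-theory ring of $\mathbb{RP}^d$ is $\mathbb Z[\xi]/\big(\xi^2-1,\ 2^{\lfloor d/2\rfloor}(\xi-1)\big)$, where $\xi$ is the complexified tautological line bundle (Adams, 1962, Theorem 7.3).

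**(F2)** If a compact space has $K$-theory ring $\mathcal A$, then its product with $\mathbb{CP}^d$ has ring $\mathcal A[\zeta]/(1-\zeta)^{d+1}$, where $\zeta$ is the tautological line bundle. If the direct sum of the duals of complex line bundles $\eta_1,\dots,\eta_N$ has a nowhere vanishing continuous section, then $\prod_i(1-\eta_i)=0$, by exactness of the Koszul complex (Atiyah, 1967, Chapter II).

**(F3)** We have $\det\big[\binom{r+b}{r-i+j}\big]_{i,j=1}^n=M(n,b,r)$. This is the dual Jacobi–Trudi identity combined with the hook-content formula for a rectangle (Stanley, 1999, Sections 7.16 and 7.21).

**(F4)** The projective variety of complex $(r+b)\times(r+n)$ matrices of rank at most $r$ has codimension $nb$ and degree $M(n,b,r)$ (Harris, 1992, Proposition 12.2 and Example 19.10).

**Proof of (i).** Put
$$
n=\lfloor m(P)/2\rfloor,\qquad \alpha=\lfloor k/2\rfloor-1,\qquad\beta=\lceil k/2\rceil+1 .
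$$
If $n>\alpha$, then $m(P)\ge k-1$ and the bound holds. Assume that $n\le\alpha$. By (2.2),
$$
\dim\ker B(\cdot,g)<2n\qquad\text{for every nonzero }g\in V.\tag{S6}
$$

*Step 1: a system without solutions.* Identify $V$ with $\mathbb R^{k-1}$, and extend $B$ complex linearly in its first argument. For nonzero $g\in\mathbb R^{k-1}$ and nonzero $z_1,\dots,z_n\in\mathbb C^{k-1}$, consider the equations
$$
B(z_i,g)=0\ \ (1\le i\le n),\qquad z_i^{\mathsf T}z_j=0\ \ (i\le j),\qquad z_i^{\mathsf T}\bar z_j=0\ \ (i<j).\tag{S7}
$$
In a solution, the $2n$ vectors $z_i,\bar z_i$ would be pairwise orthogonal for the Hermitian inner product. Since $B$ and $g$ are real, all of them would lie in the complexified kernel of $B(\cdot,g)$. This contradicts (S6), so (S7) has no solution.

*Step 2: a relation in $K$-theory.* Work on $\mathbb{RP}^{k-2}\times(\mathbb{CP}^{k-2})^n$, with tautological line bundles $\xi,\zeta_1,\dots,\zeta_n$ as in (F1) and (F2). The left sides in (S7) are continuous sections of the duals of $\xi\zeta_i$, taken $k+1$ times, of $\zeta_i\zeta_j$, and of $\zeta_i\zeta_j^{-1}$. They have no common zero, so (F2) gives
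$$
\prod_i(1-\xi\zeta_i)^{k+1}\prod_{i\le j}(1-\zeta_i\zeta_j)\prod_{i<j}(1-\zeta_i\zeta_j^{-1})=0 .
$$
Let $\Lambda=\mathbb Z/2^{\lfloor k/2\rfloor}\mathbb Z$. By (F1), sending $\xi$ to $-1$ defines a ring homomorphism from the ring of $\mathbb{RP}^{k-2}$ to $\Lambda$. Therefore
$$
\prod_i(1-\zeta_i)(1+\zeta_i)^{k+2}\prod_{i<j}(1-\zeta_i\zeta_j)(1-\zeta_i\zeta_j^{-1})=0
$$
in $\Lambda[\zeta_1,\dots,\zeta_n]$ modulo the elements $(1-\zeta_i)^{k-1}$.

This quotient has a basis of monomials in the $1-\zeta_i$. We may therefore cancel $\prod_i(1-\zeta_i)$, provided that we then work modulo the elements $(1-\zeta_i)^{k-2}$. Since $2\alpha\le k-2$ and $2\beta\ge k+2$, it follows that
$$
\prod_i(1+\zeta_i)^{2\beta}\prod_{i<j}(1-\zeta_i\zeta_j)(1-\zeta_i\zeta_j^{-1})=0\tag{S8}
$$
modulo the elements $(1-\zeta_i)^{2\alpha}$.

*Step 3: extracting a coefficient.* Each $\zeta_i$ is a unit. Put $s_i=(1-\zeta_i)^2/\zeta_i$. Then
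$$
(1+\zeta_i)^2=\zeta_i(s_i+4),\qquad(1-\zeta_i\zeta_j)(1-\zeta_i\zeta_j^{-1})=\zeta_i(s_i-s_j),
$$
and (S8) becomes
$$
\prod_i(s_i+4)^\beta\prod_{i<j}(s_i-s_j)=0.\tag{S9}
$$
We have $s_i^\alpha=0$. The monomials in $s_1,\dots,s_n$ with all exponents below $\alpha$ are linearly independent over $\Lambda$, because $s_i^l$ equals $(1-\zeta_i)^{2l}$ plus higher powers of $1-\zeta_i$. Hence the integer coefficient of $s_1^{\alpha-1}s_2^{\alpha-2}\cdots s_n^{\alpha-n}$ on the left of (S9) is divisible by $2^{\lfloor k/2\rfloor}$.

Put $r=\alpha-n$ and $b=\beta-r$, so that $b\le n+3$. Since $\prod_{i<j}(s_i-s_j)=\det(s_i^{\,n-j})$, that coefficient is
$$
\det\left[\binom{\beta}{r-i+j}4^{\,b+i-j}\right]_{i,j=1}^n=4^{nb}M(n,b,r),
$$
by (F3). In particular, it is nonzero.

*Step 4: the valuation.* By Kummer's theorem, $v_2\binom Nb\le\log_2N$. The upper entries in the numerators of (S5) are at most $\beta+\alpha-1<k$. Thus $v_2\{M(n,b,r)\}\le n\log_2k$, and
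$$
\frac{k-1}2\le\lfloor k/2\rfloor\le2n(n+3)+n\log_2k .
$$
Consequently,
$$
k\le4n^2+12n+2n\log_2k+1\le\big(2n+3+\tfrac12\log_2k\big)^2 .
$$
Since $m(P)\ge2n$, part (i) follows. $\square$

**Proof of (ii) and (iv).** The number $m(P)$ depends only on $(q_0,K)$. Consider the tuples $(q_0,\dots,q_k)$ of positive probability vectors in which $q_1,\dots,q_k$ are linearly independent and $q_0=\sum_{y\ge1}w_yq_y$ with all $w_y>0$. They form an open set of dimension $k^2-1$. The map $(q_0,K)\mapsto(q_0,\dots,q_k)$ is a diffeomorphism onto this set, with inverse given by
$$
K(x,y)=w_yq_y(x)/q_0(x).\tag{S10}
$$

Let $e_1,\dots,e_k$ be the coordinate vectors. Let $\mathcal U$ be the set of these tuples for which any $k$ of the $2k+1$ vectors $e_1,\dots,e_k,q_0,\dots,q_k$ are linearly independent. It is open and has full measure. Dividing coordinate $x$ by $q_0(x)$ shows that membership in $\mathcal U$ depends only on $K$. By Fubini's theorem, it holds for almost every $K$.

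Fix $2\le m\le k$. Let $\mathcal I$ be the set of triples consisting of a tuple in $\mathcal U$, a line $\mathbb Rg\subset V$, and an $(m-1)$-dimensional subspace $F\subset V$, such that $B(F,g)=0$. With a local basis $f_1,\dots,f_{m-1}$ of $F$, this set is defined by the $(k+1)(m-1)$ equations $\mathrm{Cov}_y(f_i,g)=0$. We claim that their differentials are linearly independent at each point of $\mathcal I$.

Among $q_0,\dots,q_k$, the equations with index $y$ involve only $q_y$. If the claim failed, there would thus be an index $y$ and a nonzero $f\in F$ for which $\mathrm{Cov}_y(f,g)$ has zero derivative in $q_y$. Choose representatives with $E_yf=E_yg=0$. The derivative in a direction $\delta$ with $\sum_x\delta(x)=0$ is $\sum_x\delta(x)f(x)g(x)$. Hence $fg$ is constant, and the constant is $\mathrm{Cov}_y(f,g)=0$.

It follows that $0=\mathrm{Cov}_{l}(f,g)=-(E_{l}f)(E_{l}g)$ for every $l=0,\dots,k$. Each of the $2k+1$ vectors is therefore orthogonal to $f$ or to $g$. One of these two nonzero functions is orthogonal to at least $k+1$ of the vectors, contrary to the definition of $\mathcal U$. This proves the claim.

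Thus $\mathcal I$ is empty or is a smooth manifold of dimension
$$
(k^2-1)+(k-2)+(m-1)(k-m)-(k+1)(m-1)=k^2+k-2-m^2 .
$$
If $m^2\ge k$, this is less than $k^2-1$, so the projection of $\mathcal I$ to $(q_0,K)$ is a null set. If $m^2\ge2k$, it is less than $k(k-1)$, so the projection to $K$ is a null set. At a point of $\mathcal U$ over which $\mathcal I$ has no point, all kernels in (2.2) have dimension at most $m-2$, and $m(P)\le m$. This proves both parts. $\square$

**Proof of (iii).** Put $r=k-s=s^2$. By (F4), the variety of $(k+1)\times(k-1)$ matrices of rank at most $r$ has codimension $s^2-1$ and degree $M(s-1,s+1,r)$. Each factor in the double product (S5) has the form $(r+l)/l$ with $1\le l<2s$. Since $2s$ is a power of two that divides $r$, we have $v_2(r+l)=v_2(l)$. The degree is therefore odd.

A general real projective subspace of dimension $s^2-1$ meets the variety in an odd number of complex points. Conjugation permutes these points, so one of them is real. By compactness, every real projective subspace of at least this dimension contains a real point of the variety.

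The map $g\mapsto B(\cdot,g)$ is injective, so its image is a real projective subspace of dimension $k-2\ge s^2-1$. Some nonzero $g$ therefore has $\dim\ker B(\cdot,g)\ge k-1-r=s-1$. Hence $m(P)\ge s+1=\lceil\sqrt k\,\rceil$. $\square$

### S3. Proof of Theorem 2

**Proof of (i).** The case $k=2$ follows from $m(P)\le k$. Let $k=3$, and suppose that $B(f,g)=0$ with $f$ and $g$ nonconstant. For a probability vector $q$,
$$
\mathrm{Cov}_q(f,g)=\sum_{x<x'}q(x)q(x')\{f(x)-f(x')\}\{g(x)-g(x')\}.
$$
Dividing by $q(1)q(2)q(3)$ shows that $q_0,\dots,q_3$ satisfy a common equation $\sum_xc_x/q(x)=0$. Each of $f$ and $g$ takes equal values on at most one of the three pairs, so $c\ne0$. The entries of $c$ must then include both signs.

If some $c_x$ is zero, the equation is equivalent to a nontrivial homogeneous linear equation in $q$. This contradicts the linear independence of $q_1,q_2,q_3$. Otherwise, after relabeling, the equation reads
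$$
q(3)=H\{q(1),q(2)\},\qquad H(u,v)=(\theta_1/u+\theta_2/v)^{-1},\quad\theta_1,\theta_2>0 .
$$
The function $H$ is homogeneous of degree one and is strictly concave except along rays. The vector $q_0$ is a strictly positive mixture of $q_1,q_2,q_3$ and satisfies the same equation. Hence the three pairs $(q_y(1),q_y(2))$ are proportional. This gives $q_1=q_2=q_3$, a contradiction. $\square$

**Proof of (ii) and (iv).** Theorem 1(ii) gives $m(P)=2$ almost everywhere when $k=4$. For an exception, let $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ have binary components. Given $R_1=0$, let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent, each with a positive nonsingular table. Then $K$ is nonsingular and $B(X_1,X_2)=0$. Part (iv) is Theorem 1(iii) with $s=2$. $\square$

**Proof of (iii).** *The construction.* Use coordinates $(u_1,u_2,w_1,w_2)$ on $\mathbb R^4$. Identify probability vectors on five categories with points of the simplex whose vertices are $0$ and
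$$
v_{\sigma\tau}=(1,\sigma\tau,\sigma,\tau),\qquad\sigma,\tau\in\{-1,1\}.
$$
Put $(\lambda,b,c,d)=(3/5,\,2/5,\,1/2,\,1/10)$, and let $q_1,\dots,q_4$ be the four points
$$
p_{\sigma\tau}=\lambda(1,b\sigma\tau,c\sigma,d\tau).
$$
Each puts mass $0.4$ on the vertex $0$, and masses $0.30,0.15,0.03,0.12$ in some order on the other vertices. For small $\varepsilon>0$, let
$$
q_5=\varepsilon(1,0,0,0),\qquad q_0=(1-\varepsilon)q_5+\varepsilon\lambda(1,b/3,0,0).
$$
The points $q_1,\dots,q_5$ are interior and affinely independent. The point $\lambda(1,b/3,0,0)$ is the mixture of the $p_{\sigma\tau}$ with weight $1/3$ when $\sigma\tau=1$ and weight $1/6$ otherwise. By (S10), the tuple comes from a law satisfying Assumption 1.

We show that $m(P)=2$ for all small $\varepsilon$. This suffices, because the property $m(P)=2$ is open, by compactness of the unit sphere of $V$.

*A limiting polynomial.* Suppose instead that $B(f_\varepsilon,g_\varepsilon)=0$ for unit vectors $f_\varepsilon,g_\varepsilon$ along a sequence $\varepsilon\to0$. Pass to a subsequence on which they converge to $f,g$, and let $Q(q)=\mathrm{Cov}_q(f,g)$. This is a quadratic polynomial on $\mathbb R^4$. Its quadratic part is a product of two nonzero linear forms, so it has rank one or two.

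The polynomial $Q$ vanishes at $0$, at the $v_{\sigma\tau}$ and at the $p_{\sigma\tau}$. Divide the equations at $q_5$ and $q_0$ by $\varepsilon$ and pass to the limit. This shows that the linear part of $Q$ vanishes at $(1,0,0,0)$ and at $(1+\lambda,\lambda b/3,0,0)$. Hence
$$
Q=\sum_{i=1}^2(\alpha_iu_i^2+\beta_iw_i^2+2l_iw_i)+2\gamma_1u_1u_2+2\gamma_2w_1w_2+2\sum_{i,j=1}^2C_{ij}u_iw_j .
$$

Expand $Q(v_{\sigma\tau})=0$ and $Q(p_{\sigma\tau})=0$ in the linearly independent functions $1,\sigma\tau,\sigma,\tau$. The coefficients of $1$ give
$$
\alpha_1+\alpha_2+\beta_1+\beta_2=0,\qquad\alpha_1+b^2\alpha_2+c^2\beta_1+d^2\beta_2=0.\tag{S11}
$$
The other coefficients give
$$
\begin{aligned}
\gamma_1+\gamma_2&=0,& b\gamma_1+cd\gamma_2&=0,\\
C_{11}+C_{22}+l_1&=0,&\lambda(cC_{11}+bdC_{22})+cl_1&=0,\\
C_{12}+C_{21}+l_2&=0,&\lambda(dC_{12}+bcC_{21})+dl_2&=0 .
\end{aligned}
$$
Therefore $\gamma_1=\gamma_2=0$, $C_{11}=-\frac{119}{50}C_{22}$ and $C_{12}=\frac12C_{21}$. The quadratic part of $Q$ has matrix
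$$
\begin{pmatrix}A&C\\C^{\mathsf T}&D\end{pmatrix},\qquad A=\mathrm{diag}(\alpha_1,\alpha_2),\quad D=\mathrm{diag}(\beta_1,\beta_2).
$$

*Excluding ranks one and two.* If $C=0$, at most two diagonal entries are nonzero. Since $1,b^2,c^2,d^2$ are distinct, (S11) forces all of them to vanish, a contradiction. Thus $C\ne0$, and
$$
\Delta=\det C=-\tfrac{119}{50}C_{22}^2-\tfrac12C_{21}^2<0 .
$$
Rank at most two now implies $C^{\mathsf T}=DC^{-1}A$, that is,
$$
\Delta C_{11}=\alpha_1\beta_1C_{22},\quad\Delta C_{22}=\alpha_2\beta_2C_{11},\quad\Delta C_{21}=-\alpha_2\beta_1C_{12},\quad\Delta C_{12}=-\alpha_1\beta_2C_{21}.
$$

If $C_{22}\ne0$, then $\alpha_1\beta_1>0$ and $\alpha_2\beta_2>0$. By (S11), a weighted average of $1$ and $c^2$ equals a weighted average of $b^2$ and $d^2$. This is impossible, because $1>c>b>d>0$.

Hence $C_{21}\neq0$, which gives
$$
\alpha_2\beta_1=4\alpha_1\beta_2>0.\tag{S12}
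$$
Rescale $Q$ so that $\alpha_1+\beta_2=1$. By (S11), $\alpha_2$ and $\beta_1$ are then negative with sum $-1$, and
$$
\alpha_1+0.01(1-\alpha_1)=0.16|\alpha_2|+0.25|\beta_1|\in(0.16,\,0.25).
$$
Thus $0.15<\alpha_1<0.25$, so $4\alpha_1\beta_2>4(0.15)(0.75)>1/4$. But $\alpha_2\beta_1\le1/4$, which contradicts (S12). $\square$

### S4. Proof of Theorem 3

**Proof of (i).** Let $\mathcal G$ consist of the functions $\kappa\in\mathcal K$ that satisfy the following two conditions.

**(C1)** The functions $\kappa(x,\cdot)$, $x\in[0,1]$, span a uniformly dense subspace of $C[0,1]$.

**(C2)** The functions $(x,x')\mapsto\kappa(x,y)\kappa(x',y)$, $y\in[0,1]$, span a uniformly dense subspace of the symmetric continuous functions on $[0,1]^2$.

*Step 1: genericity.* Fix a polynomial $\phi$ with rational coefficients and an integer $N\geq1$. Let $\mathcal O_1(\phi,N)$ be the set of $\kappa$ for which some element of the span in (C1) is at distance less than $1/N$ from $\phi$. Define $\mathcal O_2(\phi,N)$ in the same way, using the span in (C2) and the function $\phi(x)\phi(x')$. Both sets are open. By polarization and the Weierstrass theorem, $\mathcal G$ is the intersection of all these sets.

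Polynomials are dense in $\mathcal K$. Given a polynomial $\kappa_0\in\mathcal K$, choose $n$ larger than its degree and take $\varepsilon\ne0$ small. Recall that each coefficient of a polynomial is a linear combination of finitely many of its values.

For $\kappa=\kappa_0+\varepsilon x^n\phi(y)$, the coefficient of $x^n$ is $\varepsilon\phi(y)$, so $\kappa\in\mathcal O_1(\phi,N)$. For $\kappa=\kappa_0+\varepsilon y^n\phi(x)$, the coefficient of $y^{2n}$ in $\kappa(x,y)\kappa(x',y)$ is $\varepsilon^2\phi(x)\phi(x')$, so $\kappa\in\mathcal O_2(\phi,N)$. Both open sets are therefore dense. Since $\mathcal K$ is open in a Fréchet space, Baire's theorem shows that $\mathcal G$ is a dense $G_\delta$ set.

*Step 2: the stratum $R_1=1$.* Let $\kappa\in\mathcal G$. Association means that $a=a_1$ is not almost everywhere constant, so $a_1$ and $a_2=1-a_1$ are linearly independent. As at (S1), $t_1,\rho,a$ are identified, and the positive function $\omega=\pi_1/\pi_1'$ satisfies $\int K(x,y)\omega(y)\,dy=1$ for almost every $x$.

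Since $K$ is bounded below, $\omega$ is integrable. By continuity, $\int\kappa(x,y)\{\omega(y)-1\}\,dy=0$ for all $x$. Condition (C1) gives $\omega=1$ almost everywhere, so $\pi_1$ and $K$ are identified.

*Step 3: the stratum $R_1=0$.* Put $h=t_0'/t_0$ and $u(x)=t_0(x)/\int\kappa(x,v)\,dv$, and write $I_y(f)=\int\kappa(x,y)u(x)f(x)\,dx$. Equality of the observed laws gives
$$
\pi_0(y)I_y(a)=\pi_0'(y)I_y(ah),\qquad\pi_0(y)I_y(1)=\pi_0'(y)I_y(h)
$$
for almost every $y$. Hence $I_y(a)I_y(h)=I_y(ah)I_y(1)$, and by continuity this holds for all $y$. The function
$$
\psi(x,x')=u(x)u(x')\{a(x)-a(x')\}\{h(x)-h(x')\}
$$
is symmetric and integrable, and
$$
\iint\kappa(x,y)\kappa(x',y)\psi(x,x')\,dx\,dx'=2\{I_y(ah)I_y(1)-I_y(a)I_y(h)\}=0 .
$$
Condition (C2) gives $\psi=0$ almost everywhere.

Choose $\theta$ so that $\{a\le\theta\}$ and $\{a>\theta\}$ both have positive measure. Then $h(x)=h(x')$ for almost every $(x,x')$ in the product of these two sets. By Fubini's theorem, $h$ is almost everywhere constant. Both $t_0$ and $t_0'$ integrate to $p(R_1=0)$, so $h=1$, and then $\pi_0'=\pi_0$. $\square$

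**Proof of (ii).** With sums replaced by integrals, (S3) imposes finitely many linear conditions on the infinite-dimensional space $L^\infty[0,1]$. It therefore has a bounded solution $g$ that is not almost everywhere zero. Since $\pi_0$ is bounded away from one, (S4) defines a law in the model for small $\varepsilon\neq0$. As in the proof of Proposition 1, this law has the same observed data law and a different law of $X$. $\square$
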